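\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{{\cal G}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\Dl}{\mathsf{D}}
\newcommand{\Ns}{N_{\rm sat}}

\title{\bf Lower Bounds for Exact Stabilization Criteria of Discrete-time Markov Jump Linear Systems with Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the work needed to decide exactly whether a discrete-time Markov jump linear system with input delay $d$ is mean square stabilizable. For independent jumps the delay can be absorbed into matrix powers, and the number of unknowns in the criterion does not depend on $d$. We prove, in two senses, that Markov jumps admit no such reduction. First, consider a scalar plant behind a two-state Markov packet-loss channel, with $d\ge2$. Every nonzero polynomial in the plant gain and the two transition probabilities that vanishes on the stabilizability boundary has degree at least $2^{d-2}$. Hence an exact criterion given by the solvability of polynomial equations and inequalities of degree polynomial in $d$, such as Riccati equations or linear matrix inequalities, needs $\Omega(d/\log d)$ unknowns. Second, let $d$ be written in binary and let the dimensions and the number of modes be part of the input. Then deciding stabilizability is \#P-hard under Turing reductions, even when all transition probabilities are positive. The same holds for computing the delay margin, and for computing the optimal quadratic cost to a prescribed number of digits.
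\end{abstract}

\section{Introduction}

Markov jump linear systems (MJLSs) are the standard model for plants subject to failures, regime changes and bursts of packet losses. When the state and the mode are observed and there is no delay, both quadratic control and mean square stabilization are settled by coupled Riccati equations, with one matrix for each mode \cite{CFM05}.

A guiding principle in the control of input-delayed systems is that the delay can be removed from the design. For deterministic plants this is the content of the Smith predictor \cite{Smi57} and of Artstein's reduction \cite{Art82}. Zhang, Li, Xu and Fu \cite{ZLXF15} carried the principle over to white multiplicative noise, and Tan and Zhang \cite{TZ17} treated independent packet losses. Their criteria can be written with a number of unknowns that does not depend on the delay $d$. The delay enters only through matrix powers and sums of powers, which repeated squaring produces in $O(\log d)$ matrix operations. For a scalar plant with independent losses, the criterion is one explicit inequality \cite{TLZ15}.

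Han, Li and Zhang \cite{HLZ18} solved the finite horizon problem for MJLSs with input delay, and identified the correlation of successive modes as the new difficulty. Necessary and sufficient stabilization conditions followed for general MJLSs \cite{HLZ19} and for Markov packet losses \cite{LHZ18,LLZ20}. The Riccati equations of \cite{HLZ18,HLZ19,LHZ18} avoid matrices of augmented dimension, but they contain about $d$ nonlinearly coupled unknown matrices for each mode. It is natural to ask whether this growth belongs to the method or to the problem. If it belonged to the method, one could hope for a delay-free design equation, an explicit loss threshold and a fast computation of the maximum allowable delay.

Hardness results are known for many other control problems, including output feedback and robust stability with many delays \cite{TO96,BT00,ACNT26}, and obstructions to linear matrix inequality (LMI) formulations are studied in \cite{LMI27}. The present problem has one known delay, a known model and full observation, and it is convex. We know of no earlier lower bound on the size of its exact criteria or on its computational complexity.

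In this paper we show that the growth belongs to the problem. Theorem 1 states that the critical gain of a scalar plant behind a two-state Markov loss channel, as a function of the two transition probabilities, has algebraic degree at least $2^{d-2}$ for $d\ge2$. Among exact criteria whose degree is polynomial in $d$, the number of unknowns in the equations of \cite{HLZ18,HLZ19} therefore cannot be reduced by more than a logarithmic factor. Theorem 2 states that stabilizability of a general MJLS is \#P-hard to decide when the delay is given in binary. The first proof expands the critical gain for rare losses and finds a spectral factorization of order $d-1$ in the second coefficient. The second proof uses conditional expectations to build exact delay lines out of filters of fixed order.

Several auxiliary ideas are classical. Lower bounds by algebraic degree appear in \cite{Ben83,Baj88}, the ordering of real Riccati solutions is due to Willems \cite{Wil71}, and the encoding of truth assignments by residues is due to Stockmeyer and Meyer \cite{SM73}.

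Section 2 formulates the two problems. Section 3 contains the preparatory lemmas and the main results. Small delays are worked out in Section 4, and Section 5 concludes. The longer proofs are in the appendices.

Notations: A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $\mathbf 1$ is a vector of ones. $\E$ denotes expectation. Quadratic forms are identified with symmetric matrices, and $P\circ M$ is the form $\zeta\mapsto P(M\zeta)$. The adjoint of an operator $F$ is $F^*$, and $\triangle$ is the symmetric difference of sets.

\section{Problem Statement}

Consider the MJLS
\begin{equation}\label{sys}
x(k+1)=A_{\theta(k)}x(k)+B_{\theta(k)}u(k-d),
\end{equation}
where $\theta(k)$ is a finite Markov chain with transition probabilities $\lambda_{ij}$. As in \cite{HLZ18}, the input $u(k)$ is measurable with respect to $\G_k=\sigma(\theta(0),\dots,\theta(k))$, and the initial values $x(0),u(-d),\dots,u(-1)$ are known.

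System (\ref{sys}) is called \emph{stabilizable} if, for all initial values and every initial mode, some control gives $\sum_k\E(|x(k)|^2+|u(k)|^2)<\infty$. A controller can always wait, so stabilizability at delay $d+1$ implies stabilizability at delay $d$. The supremum of the delays at which (\ref{sys}) is stabilizable is its \emph{delay margin}.

The basic special case is the scalar plant behind a Gilbert--Elliott channel,
\begin{equation}\label{ge}
x(k+1)=ax(k)+\theta(k)u(k-d),\qquad a>0,\quad \theta(k)\in\{0,1\}.
\end{equation}
Here $p=\lambda_{10}\in(0,1)$ is the probability that a burst of losses begins, and $\lambda=\lambda_{00}\in(0,1)$ is the probability that it continues. The \emph{critical gain} $a_d(p,\lambda)$ is the supremum of the gains $a$ for which (\ref{ge}) is stabilizable. The zero control gives $a_d\ge1$, and an uninterrupted run of losses gives $a_d\le\lambda^{-1/2}$.

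\textbf{Problem 1}: Determine whether stabilizability of (\ref{ge}) has an exact polynomial criterion, of degree polynomial in $d$, in which the number of unknowns does not grow with $d$.

\textbf{Problem 2}: Determine whether stabilizability of (\ref{sys}) can be decided in time polynomial in $\log d$ and in the length of the rational data.

\begin{remark}
The losses are independent exactly when $p=\lambda$. In that case (\ref{ge}) is stabilizable if and only if
\begin{equation}\label{iid}
p\,(a^{2d}-a^{2d-2}+1)<1,
\end{equation}
which is the condition of \cite{TLZ15} in the present delay convention. It has no unknowns and degree $2d$ in $a$, and it can be tested with $O(\log d)$ arithmetic operations. We use (\ref{iid}) only for comparison.
\end{remark}

\section{Lower Bounds for MJLS with Input Delay}

In this section both problems are answered in the negative, the second under the assumption that \#P-complete problems have no polynomial time algorithm. Lemmas 1 and 2 serve Problem 1, and Lemmas 3 and 4 serve Problem 2. Throughout, $d\ge2$.

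\subsection{Preparations}

Put $D=d-1$ and $t=1/\lambda>1$. We introduce the deterministic problem
\begin{equation}\label{det}
X(w_1,\dots,w_D)=\min_{w_d,w_{d+1},\dots}\ \sum_{k\ge0}\Gamma(w_{k+1},\dots,w_{k+d}),\qquad
\Gamma(w_1,\dots,w_d)=\sum_{j=1}^dt^j(w_1+\dots+w_j)^2 .
\end{equation}
The form $\Gamma$ is positive definite, and the zero continuation has finite cost. Hence $X$ is a positive definite form, the optimal feedback is linear and exponentially stabilizing, and
\begin{equation}\label{bell}
X(w_1,\dots,w_D)=\min_{w_d}\,[\Gamma(w_1,\dots,w_d)+X(w_2,\dots,w_d)].
\end{equation}

\begin{lemma} (rare-loss expansion)
For each $\lambda_*\in(0,1)$ there are an open rectangle ${\cal N}$ around $(0,\lambda_*)$ and a real analytic function $\delta$ on ${\cal N}$ such that
\[
a_d(p,\lambda)^{-2}=\lambda\,(1+p\,\delta(p,\lambda)),\qquad (p,\lambda)\in{\cal N},\ p>0 .
\]
The function $\delta_0(t)=\delta(0,1/t)$ is rational, and $\delta_1(t)=\partial_p\delta(0,1/t)$ satisfies
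\begin{equation}\label{d1}
\delta_1(t)=R(t)+(t-1)^2\sum_{k=0}^{D}t^{k+1}X(w^{(k)}).
\end{equation}
Here $R$ and the vectors $w^{(k)}$ are real rational functions of $t$, and $w^{(0)},\dots,w^{(D)}$ span $\mathbb R^D$ for every $t>1$.
\end{lemma}
\emph{Proof}. See Appendix A.

\medskip
Let $\Phi_j$ be the monic polynomial of degree $j-1$ with $\Phi_j(z+z^{-1})=(2-z^j-z^{-j})/(2-z-z^{-1})$, and set
\[
\Phi(t,\omega)=\sum_{j=1}^dt^{j-1}\Phi_j(\omega).
\]
For $t>0$ and $|z|=1$ we have $\Phi(t,z+z^{-1})\ge1$. So for $t>0$ this function of $z$ has $D$ zeros $z_1,\dots,z_D$ in the open unit disc, and its other zeros are their reciprocals. Let ${\cal B}$ consist of $0$ and of all $t\in\mathbb C$ for which $\Phi(t,\cdot)$ has a multiple root or a root $\pm2$.

\begin{lemma} (root reflection)
The set ${\cal B}$ is finite. Fix a real $t_*>1$ outside ${\cal B}$, and regard $z_1,\dots,z_D$ as analytic germs at $t_*$. Let ${\cal I}$ be the set of indices $i$ such that continuation along some loop in $\mathbb C\setminus{\cal B}$ replaces $z_i$ by $1/z_i$ and fixes every other $z_j$. Then ${\cal I}$ has at least $d-2$ elements.
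\end{lemma}
\emph{Proof}. See Appendix B.

\medskip
Next let $\vartheta(k)$ be a finite Markov chain with transition matrix $\Lambda$ and a fixed initial mode, and write $\E_k$ for expectation given $\vartheta(0),\dots,\vartheta(k)$. We work in the Hilbert space of adapted real sequences with $\|v\|^2=\sum_{k\ge0}\E v(k)^2<\infty$, extended by zero to negative times. Let
\[
(\Sh v)(k)=v(k-1),\qquad \Dl=\Sh^d,\qquad (M_fv)(k)=f(\vartheta(k))v(k).
\]
Then $\Dl^*\Dl=I$ and $(\Dl^*v)(k)=\E_kv(k+d)$. For a bounded operator $F$, put $\widehat F=\Dl^*F\Dl$. This is the $d$-step prediction of the response of $F$ to a delayed input, the type of quantity evaluated by the $d$-step backward formula of \cite{HLZ18}.

\begin{lemma} (delay line formula)
Let $0<q<1$, and let $s$ and $f$ be functions of the mode with $s^2=1$, $\Lambda s=qs$ and $\Lambda^df=q^df$. Write $s(k)=s(\vartheta(k))$, and define
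\begin{equation}\label{filters}
V=I-q\Sh,\qquad Z=V^{-1}(M_s\Sh-q\Sh M_s),\qquad \kappa(k)=1-q\,s(k)s(k-1).
\end{equation}
Then $\widehat V=V$, $\widehat{V^{-1}}=V^{-1}$, and
\begin{equation}\label{line}
(\widehat M_f\widehat M_s\widehat V\widehat Zv)(k)=q^{3d}f(\vartheta(k))\,\kappa(k)\,v(k-d-1).
\end{equation}
\end{lemma}
\emph{Proof}. The first two identities hold because $V$ commutes with $\Dl$. The assumptions give $\widehat M_f=q^dM_f$ and $\widehat M_s=q^dM_s$. The sequence $e(n)=s(n)-qs(n-1)$ is a martingale difference, so
\[
(\widehat Zv)(k)=\E_k\sum_{n\le k+d}q^{k+d-n}e(n)v(n-d-1)=q^d\sum_{n\le k}q^{k-n}e(n)v(n-d-1).
\]
Thus $(V\widehat Zv)(k)=q^de(k)v(k-d-1)$. Since $s(k)e(k)=\kappa(k)$, (\ref{line}) follows. \hfill$\square$

\begin{remark}
Each filter in (\ref{line}) has at most three states, yet together they store a signal for exactly $d+1$ steps and multiply it by a function of the current mode. Correlation is essential here: for independent jumps, $\Lambda$ has no eigenvalue in $(0,1)$.
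\end{remark}

The last lemma converts an optimal cost into a stabilizability threshold. Consider
\begin{equation}\label{open}
x(k+1)=A^o_{\vartheta(k)}x(k)+B^o_{\vartheta(k)}u(k-d)+x_*w(k),\qquad
y(k)=C^o_{\vartheta(k)}x(k)+D^o_{\vartheta(k)}u(k-d),
\end{equation}
where $w(k)$ is scalar and $y(k)\in\mathbb R^{n_y}$. Assume that products of the matrices $A^o_i$ decay exponentially, uniformly over all mode sequences, and that $u(k-d)$ is a subvector of $y(k)$. For positive weights $\alpha=(\alpha_i)$, let
\begin{equation}\label{J}
J_i(\alpha)=\inf_u\sum_{k\ge0}\E\,[\alpha_{\vartheta(k)}|y(k)|^2],
\end{equation}
where $\vartheta(0)=i$, all initial values are zero, and $w=(1,0,0,\dots)$.

Let $\xi(k)$ be an independent sequence, independent of $\vartheta$, with each term uniform on the $2n_y$ signed coordinate vectors of $\mathbb R^{n_y}$. For $\gamma>0$, substituting
\begin{equation}\label{close}
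w(k)=\gamma\,\xi(k)'y(k)
\end{equation}
into (\ref{open}) gives a system of the form (\ref{sys}) with mode $\theta=(\vartheta,\xi)$.

\begin{lemma} (loop closing)
System (\ref{open}), (\ref{close}) is stabilizable if $J_i(\alpha)/\alpha_i<n_y/\gamma^2$ for all $i$. It is not stabilizable if $J_i(\alpha)/\alpha_i\ge n_y/\gamma^2$ for all $i$.
\end{lemma}
\emph{Proof}. See Appendix C.

\subsection{Solution to Problem 1}

\begin{theorem}
Let $d\ge2$, and let $F(a,p,\lambda)$ be a nonzero real polynomial such that
\[
F(a_d(p,\lambda),p,\lambda)=0\qquad\mbox{for all }(p,\lambda)\in(0,1)^2 .
\]
Then $F$ has an irreducible factor whose degree in $a$ is at least $2^{d-2}$.
\end{theorem}
\emph{Proof}. See Appendix D.

\medskip
By a \emph{polynomial criterion with $N$ unknowns and degree $\Delta$} we mean a statement that there exists $Y\in\mathbb R^N$ satisfying a finite Boolean combination of equations and inequalities, each given by a real polynomial in $(Y,a,p,\lambda)$ of degree at most $\Delta$. We take $N\ge1$ and $\Delta\ge2$. The number of equations and inequalities is not restricted. The criterion is \emph{exact} if it is equivalent to stabilizability of (\ref{ge}) for all $a>0$ and $p,\lambda\in(0,1)$. Solvability of Riccati equations under definiteness conditions, and feasibility of LMIs, are statements of this form when their coefficients are rational functions of the data.

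\begin{corollary}
There is an absolute constant $c_0>0$ such that the following hold for every $d\ge2$.

(i) Every exact polynomial criterion for (\ref{ge}) satisfies $N\log_2\Delta\ge c_0(d-2)$. In particular, $N=\Omega(d/\log d)$ if $\Delta$ is bounded by a polynomial in $d$.

(ii) Every computation tree that decides stabilizability of (\ref{ge}) from $(a,p,\lambda)$, using real constants, the four arithmetic operations and sign tests, has depth at least $d-2$.
\end{corollary}
\emph{Proof}. Suppose that stabilizability is determined by the signs of finitely many nonzero polynomials in $(a,p,\lambda)$. It is not locally constant at any point $(a_d(p,\lambda),p,\lambda)$, so the product of these polynomials vanishes at all such points. By Theorem 1, one of them has degree at least $2^{d-2}$.

For (i), quantifier elimination \cite[Theorem 1.3.1]{BPR96} replaces a formula with one block of $N$ existential variables and degree $\Delta$ by an equivalent quantifier-free formula of degree $\Delta^{O(N)}$. For (ii), every quantity computed within $T$ operations is a quotient of polynomials of degree at most $2^T$. \hfill$\square$

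\begin{remark}
For the plant (\ref{ge}), the stationary Riccati equations of \cite{HLZ19} have $O(d)$ unknowns $W_l,T^j_l,P_l,P^0_l$ and degree $O(d)$. By Corollary 1, no exact criterion of polynomial degree improves this count by more than a logarithmic factor. Coefficients such as $a^d$ and powers of the transition matrix up to the $d$th are allowed, since they have degree $O(d)$. The corollary does not exclude small criteria that are approximate or only sufficient.
\end{remark}

\subsection{Solution to Problem 2}

Counting the satisfying assignments of a Boolean formula with at most three literals per clause is \#P-complete \cite{Val79}. Take such a formula with $K\ge1$ nonempty clauses, in which every variable occurs, and let $\Ns$ be its number of satisfying assignments. We construct two systems from it.

\emph{The encoding.} Assign the first odd primes to the variables, one to each. Let $m_0$ be their product, and let $m_j$ be the product of the primes that occur in clause $j$. Read the residue $1$ as true and the residue $2$ as false. Let ${\cal A}_j\subset\mathbb Z_{m_j}$ be the set of residues that encode a satisfying assignment of the variables of clause $j$. Note that $0\notin{\cal A}_j$. Call an integer $\sigma$ \emph{admissible} if $\sigma\bmod m_j\in{\cal A}_j$ for $j=1,\dots,K$. By the Chinese remainder theorem, each period of length $m_0$ contains exactly $\Ns$ admissible integers.

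\emph{The chain.} Put
\[
\beta=\frac1{100(K+2)m_0^2},\qquad q=1-\beta .
\]
Let $\vartheta=(s,\varphi)$ have two independent components. The sign $s\in\{\pm1\}$ is kept with probability $q$, and is otherwise redrawn uniformly. The clock $\varphi$ has the $L_0=2\sum_{j=1}^Km_j$ states $(j,n,\iota)$ with $1\le j\le K$, $n\in\mathbb Z_{m_j}$ and $\iota=\pm1$. It moves to $(j,n+1,\iota)$ with probability $q$, and is otherwise redrawn uniformly. Define
\[
f_j(j,n,\iota)=\iota\,1_{\{n=0\}},\qquad g_j(j,n,\iota)=\iota\,1_{\{n\in{\cal A}_j\}},
\]
and let both functions vanish on states whose first entry is not $j$. They have mean zero under the uniform law. So Lemma 3 applies to $f=f_j$ and to $f=g_j$ whenever $m_0$ divides $d$.

\emph{The plant.} Call the list $(Z,V,M_s,M_f)$ the block of $f$. Put $M=4K+2$ and $\bar M=4K$. Let $F_1,\dots,F_M$ be the list formed by $V$, then the blocks of $f_1,\dots,f_K$, then $V^{-1}$. Let $\bar F_1,\dots,\bar F_{\bar M}$ be formed by the blocks of $g_1,\dots,g_K$. The input has scalar components $u_0,\dots,u_M,\bar u_0,\dots,\bar u_{\bar M}$. Put $b=V^{-1}\Sh w$. For $\varepsilon>0$, the output $y$ of the system $\Sigma^\pm$ consists of $\Sh w$, all components of $\Dl u$, and
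\begin{equation}\label{outs}
\begin{gathered}
\varepsilon(\Dl u_0-b),\qquad \varepsilon(\Dl u_l-F_l\Dl u_{l-1})\quad(1\le l\le M),\\
\varepsilon(\Dl\bar u_0-b),\qquad \varepsilon(\Dl\bar u_l-\bar F_l\Dl\bar u_{l-1})\quad(1\le l\le\bar M),\\
\varepsilon(\Dl u_M\mp\Dl\bar u_{\bar M}).
\end{gathered}
\end{equation}
Taking the registers of the filters as the state gives a system (\ref{open}) of dimension $O(K)$. Its state matrices are triangular in a common ordering, with diagonal entries $0$ or $q$. Thus the assumptions of Lemma 4 hold. Let $J_i^\pm$ be the costs (\ref{J}) of $\Sigma^\pm$, and set
\begin{equation}\label{consts}
\mu=\frac{(1-q^2)^{2K}(2/L_0)^K}{1-q^{(K+2)m_0}},\qquad C_*=q^{(6K+2)d-2}\mu,\qquad
E_*=4\varepsilon^{16K+10}C_*,\qquad \eta=\frac{4\varepsilon^2}{\beta^3}.
\end{equation}

\begin{proposition}
From the formula one can compute, in polynomial time, a delay $d$ in binary and a rational $\varepsilon>0$ with the following properties. We have $\eta\le1/2$ and $E_*(m_0+1)\le1$, and $\log(1/E_*)$ is bounded by a polynomial in $K$. For every mode $i$ and all weights with $\max_j|\alpha_j-1|\le\eta$,
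\begin{gather}
0\le J_i^\pm(\alpha)-(\Lambda\alpha)_i\le4\varepsilon^2/\beta,\label{p1}\\
\left|\frac{J_i^-(\alpha)-J_i^+(\alpha)}{E_*\,\alpha_i}-\Ns\right|\le\frac1{10}.\label{p2}
\end{gather}
\end{proposition}
\emph{Proof}. See Appendix E.

\begin{theorem}
Let the input be a system (\ref{sys}) with rational data, of arbitrary dimensions and number of modes, together with a delay $d$ in binary. The following problems are \#P-hard under polynomial time Turing reductions, even when all transition probabilities are positive.

(i) Decide whether the system is stabilizable at delay $d$, that is, whether its delay margin is at least $d$.

(ii) Given also a rational matrix $Q\ge0$, rational initial values, an initial mode and a rational tolerance in binary, compute
\[
\inf_u\sum_{k\ge0}\E\,[x(k)'Qx(k)+u(k)'u(k)]
\]
to within the tolerance. This remains hard when the uncontrolled plant is exponentially stable under arbitrary switching.
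\end{theorem}
\emph{Proof}. See Appendix F.

\begin{remark}
By (i), the delay margin cannot be computed in polynomial time unless ${\rm P}={\rm P}^{\#{\rm P}}$. The hard instances have exponentially long delays and a growing number of modes. This is consistent with state augmentation, which gives an LMI of size polynomial in $d$. Theorem 1, in contrast, needs no complexity assumption and holds for one state, one input and two modes.
\end{remark}

\section{Numerical Examples}

We illustrate Lemmas 1 and 2 for the two smallest delays. For $d=2$, equation (\ref{bell}) reads $X^2-tX-t^3=0$, and the formulas of Appendix A give
\[
X=\frac t2\left(1+\sqrt{1+4t}\right),\qquad \delta_0=\frac{(t-1)t^2}{1+4t},\qquad
w^{(0)}=\frac{1+6t+4t^2}{(1+4t)^2},\qquad w^{(1)}=-\frac{1+2t}{(1+4t)^2}.
\]
Thus a square root enters the critical gain at second order in $p$. For $\lambda=1/2$ we get $X=4$, $\delta_0=4/9$ and $\delta_1=820/729$, so that
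\[
a_2(p,1/2)^{-2}=\frac12+\frac29\,p+\frac{410}{729}\,p^2+O(p^3).
\]

For $d=3$ we have $\Phi(t,\omega)=1+t(\omega+2)+t^2(\omega+1)^2$. At $t=\mathrm i$ this equals $(\omega+2)(\mathrm i-\omega)$, so a small loop around $t=\mathrm i$ reflects exactly one zero. The discriminant in $\omega$ is $-t^2(4t+3)$, so a loop around $t=-3/4$ exchanges the two roots. Each zero can therefore be reflected separately, and $\delta_1$ has four branches.

For $d=40$, the independent-loss criterion (\ref{iid}) has degree $80$ in $a$. For Markov losses, Theorem 1 gives degree at least $2^{38}>2.7\times10^{11}$.

\section{Conclusion}

We have shown that the removal of input delay from the design, which is possible for deterministic systems and for independent jumps, does not extend to Markov jumps. For the scalar packet-loss model, exact criteria of polynomial degree need $\Omega(d/\log d)$ unknowns. For general MJLSs with the delay in binary, stabilizability is \#P-hard to decide. Both results concern exact or high-precision answers. We have not determined the bit complexity for a fixed number of modes, or the complexity of approximating the delay margin within a constant factor.

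\appendix

\section{Proof of Lemma 1}

\emph{Proof}. (i) An eigenvalue equation. At time $k$, put $y=a^{-k}x(k+1)$ and $v_s=a^{-k-s}u(k-d+s)$ for $1\le s\le d$. The vector $\zeta(k)=(y,v_1,\dots,v_D)$ is $\G_k$-measurable, and $v_d$ is the new decision. We have $\zeta(k+1)=S_{\theta(k+1)}(\zeta(k),v_d)$, where
\[
S_j(\zeta,v_d)=(y+jv_1,v_2,\dots,v_d),\qquad j=0,1.
\]
A control is stabilizing if and only if $\sum_ka^{2k}\E|\zeta(k)|^2<\infty$. Suppose that $\rho>0$ and positive definite forms $P_0,P_1$ satisfy
\begin{equation}\label{eig}
\rho P_i=\min_{v_d}\,[\lambda_{i0}P_0\circ S_0+\lambda_{i1}P_1\circ S_1],\qquad i=0,1.
\end{equation}
Then $\E P_{\theta(k)}(\zeta(k))\ge\rho^kP_{\theta(0)}(\zeta(0))$ for every control, with equality for the minimizing feedback. So (\ref{ge}) is stabilizable if and only if $a^2\rho<1$, and $a_d^{-2}=\rho$.

Write $P_0=y^2+p\Pi$, $P_1=pU$ and $\rho=\lambda(1+p\delta)$. For $p>0$, (\ref{eig}) becomes
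\begin{align}
\delta y^2+(1+p\delta)\Pi&=\min_{v_d}\,[\Pi\circ S_0+(t-1)U\circ S_1],\label{e0}\\
\lambda(1+p\delta)U&=y^2+\min_{v_d}\,[p\,\Pi\circ S_0+(1-p)U\circ S_1].\label{e1}
\end{align}

(ii) The solution at $p=0$. Let $y_j=y+v_1+\dots+v_j$. The positive definite form $U_0=\sum_{j=0}^Dt^{j+1}y_j^2$ satisfies $U_0\circ S_1=\sum_{j=1}^dt^jy_j^2$. It therefore solves (\ref{e1}) at $p=0$, with minimizer $v_d=-y_D$. Put
\[
\nu=-\frac{\sum_{j=1}^djt^j}{\sum_{j=1}^dj^2t^j},\qquad w_s=v_s-\nu y,\qquad
g=\sum_{j=1}^dt^j(1+j\nu)^2,\qquad b_s=\sum_{j=s}^dt^j(1+j\nu).
\]
Then $U_0\circ S_1=gy^2+2y\sum_{s=1}^db_sw_s+\Gamma(w_1,\dots,w_d)$. The choice of $\nu$ gives $\sum_sb_s=0$. Hence the linear form $\ell(w_1,\dots,w_D)=\sum_{s=1}^D(b_1+\dots+b_s)w_s$ satisfies
\[
\sum_{s=1}^db_sw_s=\ell(w_1,\dots,w_D)-\ell(w_2,\dots,w_d).
\]
By (\ref{bell}), equation (\ref{e0}) at $p=0$ is solved by
\begin{equation}\label{pi0}
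\delta_0=(t-1)g,\qquad \Pi_0=(t-1)[X(w_1,\dots,w_D)+2y\,\ell(w_1,\dots,w_D)].
\end{equation}
In the coordinates $w$, its minimizer is the optimal feedback of (\ref{det}). Let $\zeta_*=(1,\nu,\dots,\nu)$. Then $\Pi_0(\zeta_*)=0$, and we add the normalization $\Pi(\zeta_*)=0$ to (\ref{e0})--(\ref{e1}).

(iii) Continuation in $p$. Let $M_0,N_0$ be the linear maps obtained by inserting the minimizer of (\ref{e0}) at $p=0$ into $S_0,S_1$, respectively. Let $M_1,N_1$ be obtained by inserting $v_d=-y_D$ into $S_1,S_0$, respectively. Then
\[
M_1^d=0,\qquad M_0\zeta_*=\zeta_*,\qquad M_0^k\zeta\to y\zeta_*\quad(k\to\infty).
\]
At the solution found in (ii), the coefficient of $v_d^2$ is positive in both minimizations. The equations are therefore analytic nearby, and the minimizers may be held fixed when taking first derivatives. The derivative with respect to $(U,\Pi,\delta)$ is the square linear map
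\[
(\dot U,\dot\Pi,\dot\delta)\mapsto\big(\lambda\dot U-\dot U\circ M_1,\ \ \dot\delta y^2+\dot\Pi-\dot\Pi\circ M_0-(t-1)\dot U\circ N_0,\ \ \dot\Pi(\zeta_*)\big).
\]
Suppose that the image is zero. Nilpotency of $M_1$ gives $\dot U=0$. Evaluation of the second component at $\zeta_*$ gives $\dot\delta=0$. Finally $\dot\Pi(\zeta)=\lim_k\dot\Pi(M_0^k\zeta)=y^2\dot\Pi(\zeta_*)=0$. So the derivative is invertible.

The implicit function theorem now gives a solution that is analytic in $(p,\lambda)$ near $(0,\lambda_*)$. The form $U_0$ is positive definite, and so is the restriction of $\Pi_0$ to $y=0$. Hence $P_0$ and $P_1$ are positive definite for $p>0$ in a small rectangle ${\cal N}$, and (i) applies.

(iv) The second coefficient. Let a dot now denote $\partial_p$ at $p=0$. Differentiating (\ref{e1}) gives
\[
\lambda\dot U-\dot U\circ M_1=\Pi_0\circ N_1-U_0\circ M_1-\lambda\delta_0U_0 .
\]
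Differentiating (\ref{e0}) and evaluating at $\zeta_*$ gives $\delta_1=(t-1)\dot U(\zeta_1)$, where $\zeta_1=N_0\zeta_*=(1+\nu,\nu,\dots,\nu)$. Therefore
\begin{equation}\label{d1b}
\delta_1=(t-1)\sum_{k=0}^Dt^{k+1}\,[\Pi_0\circ N_1-U_0\circ M_1-\lambda\delta_0U_0](M_1^k\zeta_1).
\end{equation}
Put $c=-(1+d\nu)$. Since $d\ge2$, we have $c>0$. Direct iteration gives $N_1M_1^k\zeta_1=(1+(k+1)\nu,\ v^{(k)})$, where
\[
v^{(k)}=(\underbrace{\nu,\dots,\nu}_{D-k-1},c,\underbrace{0,\dots,0}_{k})\quad(0\le k<D),\qquad v^{(D)}=0 .
\]
By (\ref{pi0}), formula (\ref{d1b}) has the form (\ref{d1}) with $w^{(k)}=v^{(k)}-\nu(1+(k+1)\nu)\mathbf 1$. Now $w^{(D)}=\nu c\,\mathbf 1\ne0$. So the span of the $w^{(k)}$ contains $v^{(0)},\dots,v^{(D-1)}$, which form a triangular basis of $\mathbb R^D$. \hfill$\square$

\section{Proof of Lemma 2}

\emph{Proof}. The polynomials $\Phi(t,\pm2)$ have constant term $1$. For $d=2$ the polynomial $\Phi$ is linear in $\omega$, and there is nothing more to prove. Let $d\ge3$. Denote by $e$ the even number and by $n$ the odd number among $d$ and $d+1$. Since $\Phi_j(-2)$ is $1$ for odd $j$ and $0$ for even $j$,
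\begin{equation}\label{m2}
\Phi(t,-2)=\frac{t^e-1}{t^2-1}.
\end{equation}
Let ${\cal T}$ be the set of the $e-2$ roots of (\ref{m2}). All of them are simple.

(i) For $t\in{\cal T}$, the roots of $\Phi(t,\cdot)$ are simple and differ from $2$. Since $t^e=1$ and $t\ne1$, summing three geometric series gives
\[
\sum_{j=1}^et^j(2-z^j-z^{-j})=tz^{-e}(1-z^e)\,\frac{(1-tz)-z^{e+1}(z-t)}{(1-tz)(z-t)} .
\]
The term $j=e$ equals $-z^{-e}(1-z^e)^2$. Removing it gives
\[
\sum_{j=1}^{e-1}t^j(2-z^j-z^{-j})=z^{1-e}(1-z^e)\,\frac{(1-tz)-z^{e-1}(z-t)}{(1-tz)(z-t)} .
\]
For either parity of $d$, the function $(2-z-z^{-1})\Phi(t,z+z^{-1})$ is thus a nonzero monomial in $z$ times
\begin{equation}\label{chi}
\frac{(1-z^e)\,\chi(z)}{(1-tz)(z-t)},\qquad \chi(z)=z^n(z-t)+tz-1 .
\end{equation}
The polynomial $\chi$ vanishes at $\pm1$. It does not vanish at $0$, $t$ or $1/t$, because $t^2\ne1$.

Suppose that $z$ is a multiple root of $\chi$. Comparing the logarithmic derivatives of $z^n$ and $(1-tz)/(z-t)$ at this point gives
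\[
1+t^2-t(z+z^{-1})=\frac{t^2-1}{n}.
\]
The polynomial $\chi$ is monic, with constant term $-1$ and coefficients in $\mathbb Z[t]$. So $z$ and $z^{-1}$ are algebraic integers, and hence so is $(t^2-1)/n$. But this number is nonzero, and all its conjugates have modulus at most $2/n<1$. This is impossible, so the roots of $\chi$ are simple.

If $z^e=1$, then $\chi(z)$ equals $z^2-1$ when $n=e+1$, and $t(z-z^{-1})$ when $n=e-1$. Thus the only common roots of $\chi$ and $1-z^e$ are $\pm1$. It follows that (\ref{chi}) has double zeros at $\pm1$ and that its other zeros are simple. Dividing by $2-z-z^{-1}$ removes the zero at $1$. The double zero at $z=-1$ corresponds to a simple root at $\omega=-2$. This proves (i). In particular, the discriminant of $\Phi$ in $\omega$ is not identically zero, so ${\cal B}$ is finite.

(ii) Single reflections. Let $t_0\in{\cal T}$. By (i), the roots of $\Phi(t,\cdot)$ are holomorphic functions of $t$ near $t_0$. For exactly one root $\omega$, the function $\omega^2-4$ vanishes at $t_0$, and this zero is simple by (\ref{m2}). Since $z=(\omega\pm\sqrt{\omega^2-4})/2$, a small circle around $t_0$ exchanges $z$ and $1/z$ for this root and changes nothing else.

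Suppose that $z_i+z_i^{-1}$ is a root of an irreducible factor $f\in\mathbb C[t,\omega]$ of $\Phi$ with $f(t_0,-2)=0$. Analytic continuation acts transitively on the roots of an irreducible polynomial. So some path in $\mathbb C\setminus{\cal B}$ carries $z_i+z_i^{-1}$ to the distinguished root near $t_0$. Following this path, then the circle, and then the reversed path shows that $i\in{\cal I}$.

(iii) Counting. For a nonzero polynomial $f$, let $h(f)$ be the maximum of $i-j$ over its monomials $t^j\omega^i$. This quantity is additive on products, and $h(\Phi)=0$. Every factor $f$ of $\Phi$ has a nonzero constant term, so $h(f)\ge0$. Hence $h(f)=0$, and $\deg_\omega f\le\deg_tf$. Both degrees of $\Phi$ equal $D$, so $\deg_\omega f=\deg_tf$ for every factor.

Let $f$ be the product of the irreducible factors that vanish at some point $(t_0,-2)$ with $t_0\in{\cal T}$. The nonzero polynomial $f(t,-2)$ has $e-2$ distinct roots. By (ii), the number of elements of ${\cal I}$ is at least $\deg_\omega f=\deg_tf\ge e-2\ge d-2$. \hfill$\square$

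\section{Proof of Lemma 4}

\emph{Proof}. Let
\begin{align*}
z(k)&=(x(k),u(k-d),\dots,u(k-1)),\\
z^+(k)&=(A^o_{\vartheta(k)}x(k)+B^o_{\vartheta(k)}u(k-d),\ u(k-d+1),\dots,u(k-1)).
\end{align*}
Let $W_i(z)$ be the infimum of the sum in (\ref{J}) when $w=0$, $\vartheta(0)=i$ and $z(0)=z$. It is a finite nonnegative quadratic form, because the uncontrolled plant is stable. It is at least $\min_j\alpha_j$ times the squared norm of the stored inputs. Dynamic programming gives
\[
W_i(z)=\alpha_i|y|^2+Q_i(z^+),\qquad Q_i(z^+)=\min_u\sum_j\Lambda_{ij}W_j(z^+,u),
\]
and the minimizer is linear in $z^+$. With $z_*=(x_*,0,\dots,0)$, we have $J_i(\alpha)=Q_i(z_*)$.

Under (\ref{close}), $z(k+1)=(z^+(k)+w(k)z_*,\,u(k))$. Write $W(k)=W_{\vartheta(k)}(z(k))$. Then
\[
\E[W(k+1)\,|\,\G_k]\ge Q_{\vartheta(k)}(z^+(k)+w(k)z_*),
\]
with equality for a linear feedback whose gain depends on $\theta(k)$. For $k\ge1$, conditionally on $\G_{k-1}$ and $\vartheta(k)$, the variable $w(k)$ has mean zero and variance $\gamma^2|y(k)|^2/n_y$. Hence
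\begin{equation}\label{drift}
\E W(k+1)\ge\E W(k)+\E\Big[\Big(\frac{\gamma^2}{n_y}J_{\vartheta(k)}(\alpha)-\alpha_{\vartheta(k)}\Big)|y(k)|^2\Big],\qquad k\ge1,
\end{equation}
with equality for the same feedback.

Under the first hypothesis, summing the equality in (\ref{drift}) gives $\sum_k\E|y(k)|^2<\infty$. So $u$ and $w$ are square summable, and by stability of the uncontrolled plant, so is $x$.

Under the second hypothesis, take $u(-1)\ne0$. Since $d\ge2$, this input is still stored in $z(1)$. Thus $\E W(k)\ge\E W(1)>0$ for all $k\ge1$, whatever the control. A stabilizing control would give $\E W(k)\to0$, so none exists. \hfill$\square$

\section{Proof of Theorem 1}

\emph{Proof}. Fix $t_*$ as in Lemma 2, and apply Lemma 1 with $\lambda_*=1/t_*$. We show that the germ $\delta_1$ has at least $2^{d-2}$ distinct continuations, and then compare this number with the degree of $F$.

(i) Dependence on the zeros. Completing the square in (\ref{bell}) gives a real vector $\psi$, with $\psi_d\ne0$, such that
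\begin{equation}\label{sq}
X(w_2,\dots,w_d)-X(w_1,\dots,w_D)+\Gamma(w_1,\dots,w_d)=\Big(\sum_{s=1}^d\psi_sw_s\Big)^2 .
\end{equation}
Optimal sequences obey $\sum_s\psi_sw_{k+s}=0$ and decay. So the polynomial $\psi(z)=\sum_s\psi_sz^{s-1}$ has all its zeros in the open unit disc. Evaluate the bilinear version of (\ref{sq}) at the vectors $(z^{s-1})_s$ and $(z^{1-s})_s$. The two terms containing $X$ cancel, and we get $\psi(z)\psi(z^{-1})=t\,\Phi(t,z+z^{-1})$. Therefore
\begin{equation}\label{psi}
\psi(z)=\psi(1)\prod_{i=1}^D\frac{z-z_i}{1-z_i},\qquad \psi(1)^2=t\,\Phi(t,2).
\end{equation}
In entries, (\ref{sq}) reads $X_{r-1,s-1}-X_{rs}+\Gamma_{rs}=\psi_r\psi_s$, where entries of $X$ with an index outside $1,\dots,D$ are zero. Summing along diagonals and using (\ref{psi}), we see that $X$ is a real rational function of $(t,z_1,\dots,z_D)$, symmetric in the $z_i$. By (\ref{d1}), the same holds for $\delta_1$.

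(ii) Distinct branches. For $S\subset{\cal I}$, let $\psi^S$, $X^S$ and $\delta_1^S$ be obtained by replacing $z_i$ with $1/z_i$ for all $i\in S$. By Lemma 2, $X^S$ and $\delta_1^S$ are continuations of $X$ and $\delta_1$ along a loop, which may be chosen to avoid the poles of $R$ and of the $w^{(k)}$. The pair $(X^S,\psi^S)$ still satisfies (\ref{sq}). The same loop carries $\delta_1^T$ to $\delta_1^{S\triangle T}$. Consequently
\[
{\cal H}=\{T\subset{\cal I}:\ \delta_1^T=\delta_1\}
\]
is a group under $\triangle$, and $\delta_1^S=\delta_1^T$ implies $S\triangle T\in{\cal H}$.

Complex conjugation permutes $z_1(t_*),\dots,z_D(t_*)$. Write $\bar T$ for the image of an index set $T$. Reflecting loops in the real axis shows that $\bar{\cal I}={\cal I}$. Since $\delta_1$ is real on the real axis, $T\in{\cal H}$ implies $\bar T\in{\cal H}$.

Suppose that ${\cal H}$ contains a nonempty set $T$. After replacing $T$ by $T\triangle\bar T$ if $T\ne\bar T$, we may assume that $T=\bar T$. At $t=t_*$, both $\psi^T$ and $X^T$ are then real. Sum the identity (\ref{sq}) for $(X^T,\psi^T)$ along the optimal sequence of (\ref{det}) that starts at $(w_1,\dots,w_D)$. This gives
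\[
(X-X^T)(w_1,\dots,w_D)=\sum_{k\ge0}\Big(\sum_{s=1}^d\psi^T_sw_{k+s}\Big)^2\ge0 .
\]
If $X=X^T$, the term $k=0$ shows that $\psi^T$ annihilates the hyperplane $\sum_s\psi_sw_s=0$, so that $\psi^T$ is a multiple of $\psi$. This is impossible, because $\psi^T$ is nonzero and has a zero outside the unit disc. So $X-X^T$ is positive semidefinite and nonzero. The vectors $w^{(k)}$ span $\mathbb R^D$, and (\ref{d1}) yields $\delta_1(t_*)>\delta_1^T(t_*)$, a contradiction. Hence the germs $\delta_1^S$ are all distinct, and there are at least $2^{d-2}$ of them.

(iii) The degree. The function $a_d$ is analytic on the connected set ${\cal N}\cap\{p>0\}$. So some irreducible factor $f$ of $F$ vanishes on its graph over this set. Let $n=\deg_af$. The product $f(a,p,\lambda)f(-a,p,\lambda)$ is a nonzero polynomial of degree $n$ in $a^2$. Substitute
\[
a^2=\frac1{\lambda\,(1+p\,\delta_0(1/\lambda)+p^2Y)},
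\]
which is an invertible fractional linear substitution over $\mathbb R(p,\lambda)$. Clear denominators and divide by the highest possible power of $p$. We obtain a polynomial $G(Y,p,\lambda)$ of degree at most $n$ in $Y$, with $G(Y,0,\lambda)\not\equiv0$, such that
\[
G\Big(\frac{\delta(p,\lambda)-\delta(0,\lambda)}p,\ p,\ \lambda\Big)=0\qquad\mbox{on }{\cal N}\cap\{p>0\}.
\]
Letting $p\to0$ gives $G(\delta_1(t),0,1/t)=0$ near $t_*$. Every continuation $\delta_1^S$ satisfies the same equation. By (ii), $n\ge2^{d-2}$. \hfill$\square$

\section{Proof of Proposition 1}

\emph{Proof}. (i) Choice of the parameters. Let $r$ be the least positive even integer such that
\begin{equation}\label{r}
2\cdot4^K2^{-r/2}/\beta\le\beta^{2K}L_0^{-K}/100,
\end{equation}
and put $d=r/\beta$. Then $d$ is an even multiple of $m_0$, and $4^{-r}\le q^d\le2^{-r}$. Set
\[
n_0=8K+3,\qquad B=2/\beta,\qquad H=(8B)^{2n_0+5},\qquad C_0=4^{-(6K+2)r}\beta^{2K}L_0^{-K}.
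\]
Let $\varepsilon$ be the largest power of $1/2$ such that $\varepsilon^2\le\beta^3C_0/(1000H)$.

There are at most $3K$ primes in the encoding, each of size $O(K\log(2K))$. So $L_0$, $\log m_0$, $r$, $\log d$ and $\log(1/\varepsilon)$ are bounded by polynomials in $K$. From (\ref{consts}) we have $\mu\ge\beta^{2K}L_0^{-K}$ and $C_0\le C_*\le1/\beta$. The claims on $\eta$ and $E_*$ follow, and so do
\begin{equation}\label{small}
8B\varepsilon^2\le\tfrac12,\qquad H(\eta+\varepsilon^2)\le C_*/100,\qquad 2\eta(m_0+1)\le1/100 .
\end{equation}

For the impulse $w$ in (\ref{J}), we have $b(0)=0$ and $b(k)=q^{k-1}$ for $k\ge1$. Thus $\|b\|^2\le1/\beta$. The output $\Sh w$ contributes exactly $(\Lambda\alpha)_i$ to the cost, and the control $u=0$ adds at most $4\varepsilon^2/\beta$. This proves (\ref{p1}).

(ii) An inner product that counts. For the initial mode $i$, define
\[
C_i=\big\langle\widehat F_M\cdots\widehat F_1\Dl^*b,\ \ \widehat{\bar F}_{\bar M}\cdots\widehat{\bar F}_1\Dl^*b\big\rangle .
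\]
We claim that
\begin{equation}\label{count}
|C_i/C_*-\Ns|\le1/50 .
\end{equation}
Put $\tau=d+1$. We have $(\Dl^*b)(k)=q^{d-1+k}$, so $V\Dl^*b$ is an impulse of size $q^{d-1}$ at time $0$. By Lemma 3, both sequences in $C_i$ vanish before time $K\tau$. At time $K\tau+\sigma$ they equal $q^{(3K+1)d-1+\sigma}$ times
\[
\prod_{j=1}^K\kappa(j\tau)f_j(\varphi(j\tau))\qquad\mbox{and}\qquad\prod_{j=1}^K\kappa(j\tau+\sigma)g_j(\varphi(j\tau+\sigma)),
\]
respectively. By independence of $s$ and $\varphi$,
\begin{equation}\label{Csum}
C_i=q^{(6K+2)d-2}\sum_{\sigma\ge0}q^{2\sigma}k_\sigma c_\sigma,
\end{equation}
where
\[
k_\sigma=\E\prod_{j=1}^K\kappa(j\tau)\kappa(j\tau+\sigma),\qquad
c_\sigma=\E\prod_{j=1}^Kf_j(\varphi(j\tau))\,g_j(\varphi(j\tau+\sigma)).
\]
Always $|k_\sigma c_\sigma|\le4^K$. The term $\sigma=0$ vanishes, because $0\notin{\cal A}_j$ gives $f_jg_j=0$.

Let $0<\sigma\le d/2$. The variables $\kappa(k)$, $k\ge1$, are independent with mean $1-q^2$, so $k_\sigma=(1-q^2)^{2K}$. Let ${\cal E}$ be the event that the clock is redrawn at least once in each interval $(j\tau-d/2,\,j\tau]$, $1\le j\le K$. Its complement has probability at most $Kq^{d/2}$. These intervals are disjoint from the windows $(j\tau,\,j\tau+\sigma]$. Given ${\cal E}$, the $K$ factors of $c_\sigma$ are therefore independent, and each $\varphi(j\tau)$ is uniform.

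If the clock is redrawn in the $j$th window, the $j$th factor has conditional mean zero. If it is not, the factor equals $1$ when $\varphi(j\tau)=(j,0,\pm1)$ and $\sigma\bmod m_j\in{\cal A}_j$, and equals $0$ otherwise. Hence
\[
\big|c_\sigma-(2q^\sigma/L_0)^K1_{\{\sigma\ {\rm admissible}\}}\big|\le2Kq^{d/2}.
\]
Summing over $\sigma$, and bounding the tails $\sigma>d/2$ by geometric series, we get
\[
\Big|\sum_{\sigma\ge0}q^{2\sigma}k_\sigma c_\sigma-(1-q^2)^{2K}\Big(\frac2{L_0}\Big)^K\sum_{\sigma\ge0\ {\rm admissible}}q^{(K+2)\sigma}\Big|
\le\frac{(2K+4^K+1)q^{d/2}}\beta\le\frac\mu{100},
\]
where the last step uses (\ref{r}). By periodicity, the subtracted term equals $\mu\sum q^{(K+2)\sigma}$, with the sum taken over the admissible $\sigma$ in $[0,m_0)$. This last sum differs from $\Ns$ by at most $(K+2)m_0^2\beta=1/100$. Together with (\ref{Csum}), this proves (\ref{count}).

(iii) The difference of the costs. Write $\alpha$ also for the multiplication operator $M_\alpha$, and order the input components along the path
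\[
u_0,\ u_1,\ \dots,\ u_M,\ \bar u_{\bar M},\ \dots,\ \bar u_1,\ \bar u_0,
\]
which has $M+\bar M+1=n_0$ edges. Let ${\bf b}$ have the entry $\Dl^*\alpha b$ at both ends of the path and zero elsewhere. By (\ref{outs}), the cost of a control $u$ is
\[
(\Lambda\alpha)_i+2\varepsilon^2\langle b,\alpha b\rangle-2\varepsilon^2\langle{\bf b},u\rangle+\langle u,({\bf G}+\varepsilon^2{\bf O}^\pm)u\rangle .
\]
Here ${\bf G}$ is block diagonal and does not depend on the sign. The self-adjoint operator ${\bf O}^\pm$ has nonzero blocks only between neighbours on the path. These are $-\Dl^*\alpha F_l\Dl$ from $u_{l-1}$ to $u_l$, $-\Dl^*\alpha\bar F_l\Dl$ from $\bar u_{l-1}$ to $\bar u_l$, $\mp\Dl^*\alpha\Dl$ on the middle edge from $u_M$ to $\bar u_{\bar M}$, and their adjoints.

Every filter has norm at most $B$, and every input component occurs in two of the outputs (\ref{outs}). Thus
\[
{\bf G}\ge\tfrac12I,\qquad\|{\bf G}-I\|\le\eta+4B^2\varepsilon^2,\qquad\|{\bf O}^\pm\|\le4B,\qquad\|{\bf b}\|^2\le8B^2 .
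\]
Minimizing over $u$ and expanding the inverse, which is allowed by (\ref{small}), gives
\[
J_i^\pm(\alpha)=(\Lambda\alpha)_i+2\varepsilon^2\langle b,\alpha b\rangle-\varepsilon^4\sum_{n\ge0}(-\varepsilon^2)^n\big\langle{\bf b},({\bf G}^{-1}{\bf O}^\pm)^n{\bf G}^{-1}{\bf b}\big\rangle .
\]
The $n$th inner product is a sum over walks of length $n$ that start and finish at ends of the path. The contribution of a walk depends on the sign only if it crosses the middle edge an odd number of times, that is, only if it joins the two different ends. So all terms with $n<n_0$ cancel in $J_i^--J_i^+$.

For $n=n_0$ there are two such walks, and their contributions are equal. Up to sign, each is a product of $2n_0+3$ factors: $n_0$ blocks of ${\bf O}^\pm$, $n_0+1$ blocks of ${\bf G}^{-1}$, and two entries of ${\bf b}$. Replacing $\alpha$ by $1$ and ${\bf G}$ by $I$ turns this product into $C_i$. Each factor has norm at most $2B$, and changes by at most $8B^2(\eta+\varepsilon^2)$ under the replacement. For either sign, the terms of the series with $n>n_0$ have total modulus at most $32B^2(8B\varepsilon^2)^{n_0+1}$. Hence
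\begin{align*}
\left|\frac{J_i^-(\alpha)-J_i^+(\alpha)}{4\varepsilon^{2n_0+4}}-C_i\right|
&\le(2n_0+3)(2B)^{2n_0+2}\,8B^2(\eta+\varepsilon^2)+16B^2(8B)^{n_0+1}\varepsilon^2\\
&\le H(\eta+\varepsilon^2).
\end{align*}
Since $2n_0+4=16K+10$, (\ref{small}) and (\ref{count}) show that $(J_i^--J_i^+)/E_*$ is within $3/100$ of $\Ns$. Division by $\alpha_i$ changes this number by at most $2\eta(m_0+1)\le1/100$. This proves (\ref{p2}). \hfill$\square$

\section{Proof of Theorem 2}

\emph{Proof}. Choose $d$ and $\varepsilon$ by Proposition 1. The number $E_*$ in (\ref{consts}) can be computed to relative error $1/(100m_0)$ in polynomial time, by repeated squaring with rounding.

(i) We first find weights that are reproduced by $J^+$ up to a factor. Let $\operatorname{osc}\alpha=\max_i\alpha_i-\min_i\alpha_i$, and let $\operatorname{av}\alpha$ be the arithmetic mean of the $\alpha_i$. Consider the compact convex set
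\[
{\cal K}=\{\alpha:\ \operatorname{av}\alpha=1,\ \operatorname{osc}\alpha\le\eta\}.
\]
Proposition 1 applies to every $\alpha\in{\cal K}$. The matrix $\Lambda$ is doubly stochastic of order $2L_0$, and its entries are at least $\beta^2/(2L_0)$. By (\ref{p1}), for $\alpha\in{\cal K}$,
\[
\operatorname{osc}J^+(\alpha)\le(1-\beta^2)\eta+4\varepsilon^2/\beta=\eta,\qquad 1\le\operatorname{av}J^+(\alpha)\le2 .
\]
Each $J_i^+$ is finite and concave on the positive orthant, and hence continuous. So $\alpha\mapsto J^+(\alpha)/\operatorname{av}J^+(\alpha)$ maps ${\cal K}$ continuously into itself. By Brouwer's theorem, $J^+(\alpha)=\rho\alpha$ for some $\alpha\in{\cal K}$ and $\rho\in[1,2]$. The reduction does not need to compute $\alpha$.

Close the loops of $\Sigma^+$ and $\Sigma^-$ by (\ref{close}). For rational $\gamma$, the resulting MJLSs have rational data, dimension $O(K)$, and $4L_0n_y$ modes, and all their transition probabilities are positive. Lemma 4 and (\ref{p2}) give the following:
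\begin{align*}
&\Sigma^+\mbox{ is stabilizable if and only if }\ n_y/\gamma^2>\rho;\\
&\Sigma^-\mbox{ is stabilizable if }\ n_y/\gamma^2>\rho+E_*(\Ns+\tfrac1{10});\\
&\Sigma^-\mbox{ is not stabilizable if }\ n_y/\gamma^2\le\rho+E_*(\Ns-\tfrac1{10}).
\end{align*}
In particular, both systems are stabilizable at $\gamma=1/2$, and neither is at $\gamma=n_y$.

Given an oracle for stabilizability, bisect this interval for each system, always keeping one stabilizable and one unstabilizable endpoint. After $O(\log(n_y/E_*))$ queries, the values of $n_y/\gamma^2$ at the two endpoints differ by at most $E_*/100$. All queries have polynomial length. We thus obtain $\rho$ to within $E_*/100$, and $\rho+E_*\Ns$ to within $11E_*/100$. Subtracting, dividing by the computed value of $E_*$ and rounding gives $\Ns$.

(ii) Leave the loop open. Generate the impulse $w$ by an extra state with initial value $1$ and zero dynamics, and store each output in (\ref{outs}) for one step in an extra state. The uncontrolled plant is still exponentially stable under arbitrary switching. Now $J_i^\pm(\mathbf 1)$ is an optimal cost of the form in the theorem, with a diagonal matrix $Q$ of zeros and ones. By (\ref{p2}), computing these two costs to within $E_*/100$ determines $\Ns$. \hfill$\square$

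\end{document}
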